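# Small-Gain Informativity of Noisy Data for Consensus: An Exact LMI and a Localized Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when noisy input-state data guarantee leader-follower consensus of identical, unknown, discrete-time linear agents. The data have full rank and obey a quadratic noise bound. Followers measure relative states, and information travels one hop per time step. For the class of graphs whose follower Laplacian is within a given distance of the identity, we prove that deterministic protocols, linear or not, can meet the small-gain condition determined by a data set uniformly over the class if and only if a linear matrix inequality (LMI) of single-agent size is feasible. For undirected graphs of bounded eigenratio, the same LMI decides the question up to a factor 3 in the size of the uncertainty. We also give a localized design in which followers exchange neither data nor gains. For stabilizable agents with spectral radius one and local uncertainty of small size $\epsilon$, it achieves consensus with size-independent bounds up to eigenratios of order $\epsilon^{-2/k}$, where $k$ is the size of the largest Jordan block on the unit circle. No protocol improves this order.

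## I. Introduction

For a single linear system, it is well understood which data suffice for control. Data-based feedback formulas are given in [2], and the informativity approach [3] characterizes the noiseless data that allow stabilization. Under a quadratic noise bound, quadratic stabilization of all consistent systems is equivalent to one LMI [4], [5].

Less is known for networks. Exact conditions are available for output synchronization when the noise is known [6], and for static-gain synchronization from noiseless data [7]. The latter paper lists noisy data and unknown topologies as future work. Designs from noisy or dispersed data appear in [8], [9].

Chang, Jiao and Li [1] introduced localized data-driven consensus, in which each agent computes a gain from its own data and the gains are then synchronized. They defined informativity for consensus and gave a sufficient LMI for noisy data. If that LMI is infeasible, one cannot tell whether the data or the protocol are at fault. It is also unclear how large a network given data can support, and whether the gains must be synchronized.

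This paper addresses these questions for full-rank data, a quadratic noise bound, and deterministic protocols that use relative measurements and one hop of communication per step. There are three contributions.

1. On the class of graphs with $\|I-L\|\le\nu$, one LMI is necessary and sufficient for a data set to be informative in a uniform small-gain sense (Theorem 1). Necessity holds against nonlinear, time-varying, agent-dependent and graph-dependent protocols with unlimited messages. A linear protocol with $n$ states per follower attains the limit.
2. On undirected graphs with eigenratio at most $\kappa$, the same LMI with $\nu=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is necessary. It is sufficient once the uncertainty is tripled (Theorem 2). The corresponding parameter in [1] is $(\kappa-1)/(\kappa+1)$.
3. A design without gain synchronization works on these undirected graphs whenever each follower passes a local test (Theorem 3). For stabilizable agents with spectral radius one and small uncertainty $\epsilon$, it reaches the eigenratio $\epsilon^{-2/k}$, which is the optimal order for size-independent bounds. The design in [1] is limited to order $\epsilon^{-1/k}$ (Theorem 4).

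Several tools come from earlier work. Model-based limits for static gains are given in [10], [11], and loss of stability in growing networks is studied in [12]. Our protocols exchange internal states, as do the collaborative protocols of [13]. The proof of Theorem 1 uses the elimination idea of [14], dynamic games [15], and the treatment of delays in $H_\infty$ control [16]. Finite propagation speed is used for controller synthesis in [17] and for $\sqrt\kappa$ lower bounds in distributed optimization in [18]. The new step is an exact reduction of the worst network to one agent that receives no information for a geometrically distributed time.

Section II proves the exact condition, and Section III treats undirected graphs. Section IV presents the localized design. Section V gives examples, and Section VI concludes.

*Notations:* $|x|$ is the Euclidean norm and $|x|_P^2=x^*Px$. The spectral norm and spectral radius are $\|M\|$ and $\rho(M)$. For a signal, $\|z\|_T^2=\sum_{t=0}^{T-1}|z(t)|^2$. Network signals without an agent index are stacked over the followers, and we write $Lx$ for $(L\otimes I)x$.

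## II. Data-driven Control on Directed Graphs

### A. Problem formulation

The leader $0$ and the followers $1,\dots,N$ obey
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad u_0=0,\tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^p$ and $(A,B)$ unknown. Put $\tilde x_i=x_i-x_0$.

Follower $i$ hears agent $j$ if the weight $a_{ij}$ is positive. Let $L$ be the follower block of the Laplacian, so that $(L\tilde x)_i=\sum_{j=0}^Na_{ij}(x_i-x_j)$. For $0<\nu<1$, let $\mathbb G_\nu$ be the class of graphs of any size with $\|I-L\|\le\nu$. After scaling its weights, a graph with symmetric $L>0$ and eigenratio $\kappa=\lambda_{\max}(L)/\lambda_{\min}(L)>1$ lies in $\mathbb G_\nu$ with $\nu=(\kappa-1)/(\kappa+1)$.

A *protocol* is any deterministic rule in which $u_i(t)$ depends only on relative measurements $x_j(s)-x_l(s)$, $a_{jl}>0$, taken by followers $j$ from which $i$ can be reached in at most $t-s$ hops. The rule may depend on $i$, $t$, the graph and the data.

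As in [1], follower $i$ has recorded data offline that satisfy $X_{i+}=AX_{i-}+BU_{i-}+D_i$, with unknown noise $D_i$.

**Assumption 1.** The matrix $\mathrm{col}(X_{i-},U_{i-})$ has full row rank. Moreover, $[I\ \ D_i]\,\mathcal N\,[I\ \ D_i]^T\ge0$ for a known symmetric $\mathcal N$ whose lower right block is negative definite.

This assumption is in force throughout. Define
$$\Psi_i=\begin{bmatrix}I&X_{i+}\\0&-X_{i-}\\0&-U_{i-}\end{bmatrix}\mathcal N\begin{bmatrix}I&X_{i+}\\0&-X_{i-}\\0&-U_{i-}\end{bmatrix}^T.$$
The systems consistent with the data form the set $\mathcal Q_i=\{(A,B):[I\ A\ B]\Psi_i[I\ A\ B]^T\ge0\}$.

In Sections II and III we fix one data set and drop its index. Partition $\Psi$ into blocks of sizes $n$ and $n+p$. Then $\Psi_{22}<0$, and we set
$$[\hat A\ \hat B]=-\Psi_{12}\Psi_{22}^{-1},\quad E=(\Psi_{11}-\Psi_{12}\Psi_{22}^{-1}\Psi_{21})^{1/2},\quad\Gamma=(-\Psi_{22})^{-1/2}.$$
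Completing the square, as in [5], gives $\mathcal Q=\{[\hat A\ \hat B]+E\Delta\Gamma:\|\Delta\|\le1\}$. Write
$$f(x,u,w)=\hat Ax+\hat Bu+Ew,\qquad z(x,u)=\Gamma\,\mathrm{col}(x,u).$$
For every consistent system, the tracking errors satisfy
$$\tilde x_i(t+1)=f(\tilde x_i,u_i,w_i),\qquad z_i=z(\tilde x_i,u_i),\tag{2}$$
with $w_i=\Delta z_i$.

**Definition 1.** The data are *informative on a class $\mathbb G$* if there are $\gamma<1$ and $c$ such that every graph in $\mathbb G$ has a protocol for which (2) satisfies
$$\|z\|_T^2\le\gamma^2\|w\|_T^2+c|\tilde x(0)|^2\quad\text{for all }T,\ w,\ \tilde x(0).\tag{3}$$

Since $\Gamma$ is invertible, (3) gives every consistent system *uniform consensus*:
$$\sum_{t\ge0}|\tilde x(t)|^2\le c'|\tilde x(0)|^2,\quad\text{with }c'\text{ independent of the graph}.\tag{4}$$

For one system under linear state feedback, (3) is equivalent to quadratic stability of all consistent systems [19], which is the notion used in [4]. It is stronger than Schur stability of each consistent system, the notion defined in [1]. The LMI of [1] nevertheless enforces it (Remark 1).

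**Problem 1.** Decide whether the data are informative on $\mathbb G_\nu$, and if so construct a protocol.

### B. Data-driven control design

Let $\mathrm{LMI}(\Psi,\nu)$ denote the following inequalities in symmetric $\Phi,\Pi,\Omega\in\mathbb R^{n\times n}$ and $F\in\mathbb R^{p\times n}$:
$$\begin{bmatrix}\Phi&0&0&0\\0&0&0&\Phi\\0&0&0&F\\0&\Phi&F^T&\Phi\end{bmatrix}-\begin{bmatrix}\Psi&0\\0&0\end{bmatrix}>0,\tag{5a}$$
$$\mathrm{diag}(\Omega,-\Pi,0)-\Psi>0,\tag{5b}$$
$$\begin{bmatrix}\frac{1}{1-\nu^2}\Phi-\Omega&-\Omega\\-\Omega&\frac1{\nu^2}\Pi-\Omega\end{bmatrix}>0,\qquad\Phi>\Pi>0,\qquad\Omega>0.\tag{5c}$$
Inequality (5a) is the single-system condition of [4]. Inequality (5b) bounds the growth of an uncontrolled agent. The graph enters only through (5c).

**Lemma 1.** Let $\Omega,\Pi>0$ and $G=\mathrm{col}(I,K)$. Then $\mathrm{diag}(\Omega,-G\Pi G^T)>\Psi$ if and only if
$$|f(x,Kx,w)|^2_{\Omega^{-1}}+|z(x,Kx)|^2<|x|^2_{\Pi^{-1}}+|w|^2\quad\text{for all }(x,w)\ne0.$$

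*Proof.* The quadratic form of $\Psi$ at $\mathrm{col}(a,[\hat A\ \hat B]^Ta+\Gamma b)$ equals $|Ea|^2-|b|^2$. In these variables, the first inequality says that $\|M^T\|<1$, where
$$M=\begin{bmatrix}\Omega^{-1/2}[\hat A\ \hat B]G\Pi^{1/2}&\Omega^{-1/2}E\\ \Gamma G\Pi^{1/2}&0\end{bmatrix}.$$
The second says that $\|M\|<1$. ∎

**Lemma 2.** $\mathrm{LMI}(\Psi,\nu)$ is feasible if and only if there are $P,Z>0$ and $K_0$ such that, for all $(x,w)\neq0$,
$$|f(x,K_0x,w)|_P^2+|z(x,K_0x)|^2<|x|_P^2+|w|^2,\tag{6a}$$
$$|f(x,0,w)|_{P+Z}^2+|z(x,0)|^2<|x|^2_{P+\nu^{-2}Z}+|w|^2.\tag{6b}$$

*Proof.* By Schur complements, the block inequality in (5c) is equivalent to $\Omega^{-1}>(1-\nu^2)\Phi^{-1}+\nu^2\Pi^{-1}$. Given a solution, put
$$P=\Phi^{-1},\qquad K_0=F\Phi^{-1},\qquad Z=\nu^2(\Pi^{-1}-\Phi^{-1}).$$
Then $P+Z<\Omega^{-1}$. Applying Lemma 1 to the Schur complement of the last block of (5a), and to (5b), gives (6).

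Conversely, take $\Phi=P^{-1}$, $F=K_0\Phi$, $\Pi=(P+\nu^{-2}Z)^{-1}$ and $\Omega=(P+Z+\varepsilon I)^{-1}$ with $\varepsilon>0$ small. ∎

Consider the protocol
$$\chi_i=\xi_i+\sum_{j=0}^Na_{ij}\big[(x_i-x_j)-(\xi_i-\xi_j)\big],\qquad u_i=K\chi_i,\qquad\xi_i(t+1)=H\chi_i(t),\tag{7}$$
with $\xi_i(0)=0$ and $\xi_0\equiv0$. The state $\xi_i$ is a prediction of $\tilde x_i$, and $\chi_i$ is its corrected value.

**Lemma 3.** If (6) holds, there are $K,H$ for which (7) satisfies (3) on all of $\mathbb G_\nu$, with common constants.

*Proof.* With $x=\chi+\delta$, $f=f(x,u,w)$ and $z=z(x,u)$, define
$$g(u,\xi;\chi,\delta,w)=|f|_P^2+|f-\xi|_Z^2+|z|^2-|x|_P^2-\nu^{-2}|\delta|_Z^2-|w|^2.$$
This quadratic form is strictly convex in $(u,\xi)$. By (6b), it is strictly concave in $(\delta,w)$. For each $\chi$ it therefore has a unique saddle point $(u^*,\xi^*;\delta^*,w^*)$, which is found by solving linear equations. Define $K$ and $H$ by $u^*=K\chi$ and $\xi^*=H\chi$.

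Let $\chi\neq0$ and $x^*=\chi+\delta^*$. The saddle property and (6a) give
$$g(K\chi,H\chi;\chi,\delta,w)\le g\big(K_0x^*,f(x^*,K_0x^*,w^*);\chi,\delta^*,w^*\big)<0,$$
where strictness holds because $(x^*,\delta^*)\ne0$. For $\chi=0$ and $(\delta,w)\ne0$, the left side is negative by (6b). Hence there is $\gamma<1$ such that, with $u=K\chi$,
$$|f|_P^2+|f-H\chi|_Z^2+|z|^2\le\gamma^2\big(|x|_P^2+\nu^{-2}|\delta|_Z^2+|w|^2\big).\tag{8}$$

In the network, put $\eta=\tilde x-\xi$ and $\delta=\tilde x-\chi$. By (7), $\delta=(I-L)\eta$, so $\sum_i|\delta_i|_Z^2\le\nu^2\sum_i|\eta_i|_Z^2$. Let $V=\sum_i(|\tilde x_i|_P^2+|\eta_i|_Z^2)$. Summing (8) over the followers gives
$$V(t+1)+|z(t)|^2\le\gamma^2\big(V(t)+|w(t)|^2\big).$$
Summing over time gives (3) with $c=\|P+Z\|$. ∎

### C. Necessity for arbitrary protocols

Call a graph *$(r,d)$-layered* if its followers are partitioned into layers $0,\dots,d$ of sizes $m_\ell=r^\ell m_0$, edges between followers join consecutive layers, and only layer $0$ hears the leader.

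**Lemma 4.** Suppose that $\mathbb G$ contains a one-follower graph, and an $(r,d)$-layered graph for every rational $r\in(0,\nu^2)$ and every $d\ge1$. If the data are informative on $\mathbb G$, then $\mathrm{LMI}(\Psi,\nu)$ is feasible.

*Proof.* Choose $\sigma>1>\tau>\sigma\gamma^2$. Put $\theta=\tau-\sigma\gamma^2$ and $s(x,u,w)=\sigma|z(x,u)|^2-\tau|w|^2$. By (3),
$$\sum_{t<T}\sum_is(\tilde x_i,u_i,w_i)\le\sigma c|\tilde x(0)|^2-\theta\|w\|_T^2.\tag{9}$$
The protocols are deterministic, and $u(t)$ does not depend on $w(t)$. We may therefore choose $w(t)$ after seeing $u(t)$.

*Step 1: an informed agent.* Set $P_0=0$ and
$$|x|^2_{P_{j+1}}=\min_u\max_w\big[s(x,u,w)+|f(x,u,w)|^2_{P_j}\big].\tag{10}$$
Suppose that $P_0,\dots,P_j\ge0$ are well defined. From state $x$, the maximizing disturbances collect a total of $s$ of at least $|x|^2_{P_j}$ in $j$ steps, whatever inputs are applied. Using them in (9) on the one-follower graph gives $P_j\le\sigma cI$.

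Next, start that graph from zero error, where (3) forces $u(0)=0$. Apply an arbitrary $w(0)$, followed by the same $j$-step strategy. Then (9) gives $\tau I-EP_jE\ge\theta I$.

Thus the maximum in (10) exists. It is a quadratic form in $(x,u)$ bounded below by $\sigma|z|^2$, so $P_{j+1}>0$ is well defined. By induction, $P_j$ is nondecreasing and bounded, and it converges to some $P>0$. The Hessians in (10) are uniformly definite, so we may pass to the limit. With $K_0$ the minimizing gain,
$$s(x,K_0x,w)+|f(x,K_0x,w)|_P^2\le|x|_P^2.\tag{11}$$

*Step 2: uninformed agents.* Fix $y(0)$ and a finitely supported sequence $v$, and let $y(t+1)=f(y(t),0,v(t))$. On an $(r,d)$-layered graph, start every follower at the error $y(0)$. Give layer $\ell$ the disturbance $v(t)$ for $t<\ell$, and the maximizing disturbances of Step 1 for $\ell\le t<T$.

We claim that a follower $i$ in layer $\ell$ has $u_i(t)=0$ for $t<\ell$ and $\tilde x_i(t)=y(t)$ for $t\le\ell$. Suppose that the claim about the states holds up to time $t$, and let $\ell>t$. A measurement from time $t'\le t$ that is available to $i$ was taken in a layer of index at least $\ell-(t-t')\ge t'+1$. It compares two followers in layers of index at least $t'$, so it is zero.

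Follower $i$ therefore acts as it does in the run with $\tilde x(0)=0$ and $w=0$. In that run, (3) forces all errors and inputs to vanish. Hence $u_i(t)=0$ and $\tilde x_i(t+1)=y(t+1)$, which proves the claim.

Write $s_t=s(y(t),0,v(t))$. Divide (9) by $m_0$, let $T\to\infty$, and then let $r\uparrow\nu^2$. This gives
$$\sum_{\ell=0}^d\nu^{2\ell}\Big(\sum_{t<\ell}s_t+|y(\ell)|_P^2\Big)\le\frac{\sigma c}{1-\nu^2}|y(0)|^2.$$
After multiplication by $1-\nu^2$, the coefficient of $s_t$ is $\nu^{2t+2}-\nu^{2d+2}$. Since $s_t\ge0$ for large $t$, monotone convergence as $d\to\infty$ yields
$$\sum_{t\ge0}\nu^{2t}\big(\nu^2s_t+(1-\nu^2)|y(t)|_P^2\big)\le\sigma c|y(0)|^2.\tag{12}$$

*Step 3: the second matrix.* The supremum of the left side of (12) over $v$ supported in $[0,j]$ is a finite quadratic form in $y(0)$. These forms are nonnegative, nondecreasing in $j$, and bounded. Let $|y(0)|_S^2$ be their limit. Separating the first step gives
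$$|y|_S^2\ge(1-\nu^2)|y|_P^2+\nu^2\big[s(y,0,w)+|f(y,0,w)|_S^2\big]\quad\text{for all }y,w.\tag{13}$$

If $S\ge P_j$, then maximizing over $w$ and using (10) gives $S\ge(1-\nu^2)P+\nu^2P_{j+1}\ge P_{j+1}$. Hence $Z=S-P\ge0$, and (13) becomes
$$s(y,0,w)+|f(y,0,w)|^2_{P+Z}\le|y|^2_{P+\nu^{-2}Z}.\tag{14}$$

Because $\sigma>1>\tau$, (11) and (14) imply the strict inequalities (6). A small perturbation makes $Z$ positive definite, and Lemma 2 applies. ∎

We can now solve Problem 1.

**Theorem 1.** Let Assumption 1 hold and let $0<\nu<1$. The data are informative on $\mathbb G_\nu$, in the sense of Definition 1, if and only if $\mathrm{LMI}(\Psi,\nu)$ is feasible. In that case, protocol (7) with the gains of Lemma 3 serves every graph in $\mathbb G_\nu$.

*Proof.* Sufficiency follows from Lemmas 2 and 3.

For necessity, take a rational $r\in(0,\nu^2)$ and choose $m_0$ so that all $m_\ell$ are integers. Let layer $0$ hear the leader with weight $1$. Let each follower in layer $\ell\ge1$ hear every follower in layer $\ell-1$ with weight $1/m_{\ell-1}$. Then $I-L$ is block subdiagonal, with blocks of norm $\sqrt r<\nu$. These graphs and the one-follower graph $L=1$ lie in $\mathbb G_\nu$, so Lemma 4 applies. ∎

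For identical linear protocols, infeasibility also implies instability of a single finite network under unmodelled dynamics. Consider any protocol in which
$$\mathrm{col}\big(u_i(t),\xi_i(t+1)\big)\ \text{ is a fixed linear function of }\ \xi_i(t),\ (L\xi)_i(t),\ (L\tilde x)_i(t),\tag{15}$$
where $\xi_i$ has any finite dimension.

**Corollary 1.** Suppose that $\mathrm{LMI}(\Psi,\nu)$ is infeasible, and let $\nu<\nu'<1$ and $b>1$. For every protocol (15), there are a graph in $\mathbb G_{\nu'}$ and a stable real rational $\Delta$ with $\|\Delta\|_\infty\le b$ such that the closed loop with $w_i=\Delta z_i$ for all $i$ is not asymptotically stable.

*Proof.* Suppose otherwise. Let $\Sigma_\zeta$ be the closed loop with $I-L$ replaced by a complex scalar $\zeta$. Every $|\zeta|\le\nu$ is $\nu'$ times a convex combination of $N$th roots of unity, for some $N$. It is therefore an eigenvalue of a nonnegative circulant matrix $I-L$ with row sums $\nu'$, and the corresponding graph lies in $\mathbb G_{\nu'}$. Taking $\Delta=0$ shows that $\Sigma_\zeta$ is stable.

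At any nonreal point of the unit circle, each complex rank-one matrix is the value of a stable real rational matrix with the same $H_\infty$ norm [20, proof of the small-gain theorem]. Hence the gain of $\Sigma_\zeta$ from $w$ to $z$ is at most $1/b$. Otherwise some admissible $\Delta$ would create a pole on the circle.

By compactness, the transfer functions from the initial state are also bounded uniformly in $\zeta$. The matrix von Neumann inequality [21] states that substituting a matrix of norm at most $\nu$ for $\zeta$ does not increase the supremum over $|\zeta|\le\nu$ of an analytic matrix function. With causality, this gives $\|z\|_T\le b^{-1}\|w\|_T+c|\tilde x(0)|$ on all of $\mathbb G_\nu$. The data are then informative, contrary to Theorem 1. ∎

**Remark 1.** After rescaling, the LMI of [1, Theorem 4] implies that the left side of (5a) exceeds $\mathrm{diag}(0,0,\tau\nu^2I,\tau^{-1}F^TF)$ for some $\tau>0$. By Young's inequality, (5a) then holds for the stacked network with $I\otimes\Phi$ and $L\otimes F$, with a margin that is uniform on $\mathbb G_\nu$. Lemma 1 gives (3). Thus (5) is feasible whenever the LMI of [1] is.

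**Remark 2.** Protocol (7) uses common gains, but they can be obtained from local solutions. The inequalities (5) are jointly linear in $(\Psi,\Phi,F,\Pi,\Omega)$. An average of the followers' solutions therefore solves the LMI for the average of the $\Psi_i$, and the true system is consistent with that average. Necessity in Theorem 1 refers to one matrix $\Psi$, not to the intersection of several sets $\mathcal Q_i$.

## III. Data-driven Control on Undirected Graphs

For $\kappa>1$, let $\mathbb U_\kappa$ be the class of graphs of any size for which $L$ is symmetric with spectrum in $[1/\kappa,1]$. Put
$$\mu=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\Psi^{(3)}=\Psi+\mathrm{diag}(8E^2,0).$$
Passing from $\Psi$ to $\Psi^{(3)}$ replaces $E$ by $3E$ and leaves $\hat A,\hat B,\Gamma$ unchanged.

**Theorem 2.** Let Assumption 1 hold.

1. If the data are informative on $\mathbb U_\kappa$, then $\mathrm{LMI}(\Psi,\mu)$ is feasible.
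2. If $\mathrm{LMI}(\Psi^{(3)},\mu)$ is feasible, then the data are informative on $\mathbb U_\kappa$, and one linear protocol serves the whole class.

*Proof.* 1) Take the layered graphs of Theorem 1 with $r<\mu^2$, and make the edges between followers undirected. The matrix $(1+r)I-L$ is symmetric and block tridiagonal. Its off-diagonal blocks have norm $\sqrt r$, and its only nonzero diagonal block is the last one, $rI$. Its norm is therefore at most $2\sqrt r$.

Hence the spectrum of $L$ lies in $[(1-\mu)^2,(1+\mu)^2]$. Dividing the weights by $(1+\mu)^2$ gives a graph in $\mathbb U_\kappa$. This class also contains $L=1$, so Lemma 4 applies.

2) Take $K,H$ from Lemma 3 for $(\Psi^{(3)},\mu)$. For $\zeta\in\mathbb C$, consider the system
$$\chi=(1-\zeta)x+\zeta\xi,\quad u=K\chi,\quad\xi(t+1)=H\chi,\quad x(t+1)=f(x,u,w),\quad\xi(0)=0.$$
For $|\zeta|\le\mu$, inequality (8), applied with $3E$ and $w/3$, gives
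$$\|z\|_T^2\le\tfrac19\gamma^2\|w\|_T^2+c|x(0)|^2.\tag{16}$$

Put $d(0)=x(0)$ and $d(t+1)=Ew(t)$. Then
$$x(t)=\sum_{j=0}^tR_j(\zeta)d(t-j),\qquad u(t)=\sum_{j=0}^tU_j(\zeta)d(t-j),$$
where $R_j$ and $U_j$ are real matrix polynomials of degrees at most $j$ and $j+1$. They satisfy
$$R_0=I,\qquad R_{j+1}=\hat AR_j+\hat BU_j.\tag{17}$$
Also $U_j(1)=0$, because $\chi\equiv0$ when $\zeta=1$.

We transfer these responses from the disc to the interval by a variant of the classical Faber transform [22]. Let $\zeta_\pm(\lambda)$ be the roots of
$$\zeta^2-\big(1+\mu^2-(1+\mu)^2\lambda\big)\zeta+\mu^2=0.$$
For $\lambda\in[1/\kappa,1]$, both roots have modulus $\mu$. For $\lambda=0$, they are $1$ and $\mu^2$. For a polynomial $R$, define
$$\bar R(\lambda)=R(\zeta_+)+R(\zeta_-)-R(\mu^2).$$

The power sum $\zeta_+^l+\zeta_-^l$ is a real polynomial of degree $l$ in $\lambda$. So this linear map does not raise degrees, fixes constants, and satisfies $\bar R(0)=R(1)$. Consequently $\bar R_j,\bar U_j$ satisfy (17), and $\bar U_j(\lambda)=\lambda V_j(\lambda)$ with $\deg V_j\le j$.

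For a matrix polynomial, substitution of $L$ means replacing each term $\lambda^lM$ by $L^l\otimes M$. Following the system level implementation [23], use
$$q(t)=L\tilde x(t)-\sum_{j=1}^t\bar R_j(L)q(t-j),\qquad u(t)=\sum_{j=0}^tV_j(L)q(t-j).\tag{18}$$
By the degree bounds, a signal that is $j$ steps old is needed only from within $j$ hops. Thus (18) is a protocol.

With $d(0)=\tilde x(0)$ and $d_i(t+1)=Ew_i(t)$, induction using (17) gives
$$q(t)=Ld(t),\qquad\tilde x(t)=\sum_{j=0}^t\bar R_j(L)d(t-j),\qquad u(t)=\sum_{j=0}^t\bar U_j(L)d(t-j).$$
In an orthonormal eigenbasis of $L$, each mode of $z$ is therefore a signed sum of three signals that obey (16). The triangle inequality and summation over the modes give (3), with constants $\gamma$ and $9c$. ∎

**Remark 3.** Part 1 also covers designs with graph-dependent Lyapunov functions. Suppose that a protocol (15) has, on each graph of $\mathbb U_\kappa$, a quadratic Lyapunov function common to $\mathcal Q$. By [19], each real mode $\lambda\in[1/\kappa,1]$ is then stable with gain below one. Compactness and orthogonal diagonalization give (3), so $\mathrm{LMI}(\Psi,\mu)$ must be feasible.

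## IV. Localized Data-driven Control without Gain Synchronization

### A. Problem formulation

Each follower now uses only its own data and the bound $\kappa$. It computes $\hat A_i,\hat B_i$ and the radius $\epsilon_i=\|E_i\|\|\Gamma_i\|$ of $\mathcal Q_i$. It then picks any $K_i$ for which $H_i=\hat A_i+\hat B_iK_i$ is Schur stable.

We add a heavy-ball term [24] to (7):
$$\begin{aligned}v_i(t)&=\sum_{j=0}^Na_{ij}\big[(x_i-x_j)-(\xi_i-\xi_j)\big]+\beta\hat A_iv_i(t-1),\\u_i&=K_i(\xi_i+v_i),\qquad\xi_i(t+1)=H_i(\xi_i+v_i).\end{aligned}\tag{19}$$
Here $\beta=1-1/(2\sqrt\kappa)$, $\xi_0\equiv0$, and $\xi_i(0)=v_i(-1)=0$.

**Problem 2.** Find local conditions under which (19) achieves (4) on $\mathbb U_\kappa$, and compare the admissible $\kappa$ with the best possible.

### B. Data-driven control design

Define
$$h_i=\sum_{t\ge0}\|\mathrm{col}(I,K_i)H_i^t\|\ge1,\qquad G(M)=\sum_{t\ge0}\beta^{t/2}\|M^t\|.$$
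Applying the identity $A^t=M^t+\sum_{s<t}M^{t-1-s}(A-M)A^s$ to partial sums shows that
$$G(A)\le\frac{G(M)}{1-\|A-M\|G(M)}\quad\text{if }\|A-M\|G(M)<1.\tag{20}$$

**Theorem 3.** Let Assumption 1 hold. Suppose that every follower has $G(\hat A_i)<\infty$ and
$$6\,\epsilon_ih_iG(\hat A_i)\le1.\tag{21}$$
Then (19) achieves (4) for every graph in $\mathbb U_\kappa$ and every $(A,B)\in\bigcap_i\mathcal Q_i$. The constant depends only on $\kappa$ and on upper bounds for $h_i$ and $G(\hat A_i)$.

*Proof.* By (20) and (21), $G(A)\le\frac65G(\hat A_i)$ and $\epsilon_ih_iG(A)\le\frac15$.

Put $\eta=\tilde x-\xi$, $\chi=\xi+v$ and $b_i(t)=\hat A_iv_i(t-1)$. Then
$$v=L\eta+\beta b,\qquad\eta_i(t+1)=A(\eta_i-v_i)+d_i,\qquad b_i(t+1)=Av_i+d_i',$$
where
$$d_i=\big([A\ B]-[\hat A_i\ \hat B_i]\big)\mathrm{col}(I,K_i)\chi_i,\qquad d_i'=(\hat A_i-A)v_i.$$
All differences between the followers' designs are contained in $d$ and $d'$. Since $\chi_i(t)=\sum_{s=0}^tH_i^sv_i(t-s)$,
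$$G(A)\,\|(d,d')\|_T\le\tfrac{\sqrt2}{5}\|v\|_T.\tag{22}$$

Diagonalize $L$ orthogonally. In the mode with eigenvalue $\lambda$, let $y=\mathrm{col}(\sqrt\lambda\,\eta,\sqrt\beta\,b)$. Then $|v|\le\sqrt2|y|$ and
$$y(t+1)=(M_\lambda\otimes A)y+\mathrm{col}(\sqrt\lambda\,d,\sqrt\beta\,d'),\qquad M_\lambda=\begin{bmatrix}1-\lambda&-\sqrt{\lambda\beta}\\\sqrt{\lambda\beta}&\beta\end{bmatrix}.$$
Direct multiplication gives $M_\lambda^TYM_\lambda=\beta Y$ for
$$Y=\begin{bmatrix}1&\theta\\\theta&1\end{bmatrix},\qquad\theta=\frac{\lambda+\beta-1}{2\sqrt{\lambda\beta}}.$$
We have $|\lambda+\beta-1|\le\max(\lambda,1-\beta)\le\sqrt\lambda$ and $\beta\ge\frac12$. Thus $|\theta|\le1/\sqrt2$, and $\|M_\lambda^t\|\le(1+\sqrt2)\beta^{t/2}$.

Stacking the modes and using the convolution inequality and (22), we obtain
$$\|y\|_T\le(1+\sqrt2)G(A)|\tilde x(0)|+\tfrac{2(1+\sqrt2)}5\|y\|_T.$$
The last coefficient is below one, so $\|y\|_T\le71\,G(A)|\tilde x(0)|$. Finally,
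$$\|\tilde x\|_T\le\|\eta\|_T+\|\xi\|_T\le\big(\sqrt\kappa+\sqrt2\max_ih_i\big)\|y\|_T.\qquad∎$$

Let $\mathcal B(\epsilon)$ be the spectral-norm ball of radius $\epsilon$ around the true pair $[A_*\ B_*]$. Fix $\vartheta\in(0,1]$. We say that the local data have *uncertainty $\epsilon$* if
$$\mathcal B(\vartheta\epsilon)\subseteq\mathcal Q_i\subseteq\mathcal B(\epsilon)\quad\text{for all }i.$$
For example, suppose that the noise bound is $\|D_i\|\le\bar d$, the actual noise has norm at most $\bar d/2$, and the singular values of $\mathrm{col}(X_{i-},U_{i-})$ lie in $[s_1,s_2]$. The inclusions then hold with $\epsilon=3\bar d/(2s_1)$ and $\vartheta=s_1/(3s_2)$.

The next result concerns constant consistent systems and does not use Definition 1.

**Theorem 4.** Let $(A_*,B_*)$ be stabilizable with $\rho(A_*)=1$, and let $k$ be the size of the largest Jordan block of $A_*$ on the unit circle. There are $c_1,c_2,\epsilon_0>0$, depending only on $(A_*,B_*,\vartheta)$, such that the following hold for all data that satisfy Assumption 1 and have uncertainty $\epsilon\le\epsilon_0$.

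1. If $\kappa\le c_1\epsilon^{-2/k}$, then (19) achieves (4) on $\mathbb U_\kappa$ for all systems in $\bigcap_i\mathcal Q_i$. Here $K_i$ is the LQR gain of $(\hat A_i,\hat B_i)$ with identity weights.
2. If $\kappa\ge c_2\epsilon^{-2/k}$, there is a system consistent with all the data for which no protocols achieve (4) on $\mathbb U_\kappa$. This holds even if that system and the graph are known.
3. If $\kappa\ge c_2\epsilon^{-1/k}$, the LMI of [1, Theorem 4] for eigenratio $\kappa$ is infeasible for every follower.

*Proof.* 1) The set $\mathcal Q_i$ is symmetric about its center and lies in $\mathcal B(\epsilon)$. Hence $\epsilon_i\le\epsilon$ and $[\hat A_i\ \hat B_i]\in\mathcal B(\epsilon)$. The LQR gain is continuous on stabilizable pairs, so the $h_i$ are uniformly bounded for small $\epsilon_0$.

Since $\|A_*^t\|=O((1+t)^{k-1})$ and $\sqrt\beta\le1-1/(4\sqrt\kappa)$, we have $G(A_*)\le C\kappa^{k/2}$. For small $c_1$, (20) gives $G(\hat A_i)\le2C\kappa^{k/2}$, and (21) holds. Theorem 3 applies.

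2) Let $\omega$, with $|\omega|=1$, have a Jordan block of size $k$. Use a Jordan basis that is real for real eigenvalues and closed under conjugation. Add $\tau\omega^k$ to the lower left entry of the block. If $\omega$ is not real, make the conjugate change in the conjugate block.

This real perturbation has norm $O(\tau)$ and creates the eigenvalue $\omega(1+\tau^{1/k})$. So there are $c_0>0$ and $(A,B_*)\in\mathcal B(\vartheta\epsilon)$ with
$$\rho(A)\ge1+c_0\epsilon^{1/k}.\tag{23}$$

Suppose that (4) holds for this system on the layered graphs of Theorem 2, and start all followers at the error $y$. In the zero run, (4) forces $\tilde x=0$ and $B_*u_i=0$. The induction in Step 2 of Lemma 4 then shows that layer $d$ has error $A^dy$ at time $d$. Therefore
$$r^d|A^dy|^2\le\frac{c'}{1-r}|y|^2\quad\text{for all }d,\ y\text{ and rational }r\in(0,\mu^2).$$
This gives $\mu\rho(A)\le1$. By (23), $\sqrt\kappa\le1+2/(c_0\epsilon^{1/k})$, which is false for large $c_2$.

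3) With $\nu=(\kappa-1)/(\kappa+1)$, that LMI makes both matrices $A_\pm=A+(1\pm\nu)B_*K$ strict contractions in one norm (Remark 1). Since
$$A=\frac{1+\nu}{2\nu}A_--\frac{1-\nu}{2\nu}A_+,$$
we get $\nu\rho(A)<1$. By (23), $\kappa<1+2/(c_0\epsilon^{1/k})$, which is again false for large $c_2$. ∎

**Remark 4.** Under the hypotheses of Theorem 4, synchronizing the gains or pooling the data can enlarge the admissible eigenratio by at most a constant factor.

## V. Illustrative Examples

Both examples are verified by direct calculation. Setting $w=\Delta z$ in (6b) shows that feasibility of $\mathrm{LMI}(\Psi,\nu)$ requires $\nu\rho(A)<1$ for every consistent $A$.

*Example 1.* If $E=0$, then (6a) is solvable exactly when $(A,B)$ is stabilizable, and (6b) is a Lyapunov inequality for $\nu A$. For stabilizable agents, the LMI is therefore feasible exactly when $\nu\rho(A)<1$. Feasibility persists under sufficiently small noise bounds.

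With one input, a common static gain requires $\nu|\det A|<1$, because $\det(A+\lambda BK)$ is affine in $\lambda$ [10]. For a controllable Jordan block of size $n$ with eigenvalue $3/2$, the limit is thus $\nu<2/3$ for (7), while static gains require $\nu<(2/3)^n$.

*Example 2.* As in the simulation of [1], let $\hat A$ be a planar rotation and $\hat B=0.2I$. Take $\Gamma=I$ and $E=0.01I$. For $\Psi^{(3)}$, choose $P=6I$, $Z=34I$ and $\mu=55/57$. After optimizing over $K_0$ and $w$, the inequalities (6) become
$$1+\frac1{1/6-0.0009+0.04}<6,\qquad1+\frac{40}{1-0.036}<6+34\Big(\frac{57}{55}\Big)^2.$$
Both hold, so Theorem 2 certifies consensus for $\kappa=3136$. Since $1.01\hat A$ is consistent with the data, the LMI of [1] requires $\kappa<201$.

A unit-weight path with the leader at one end has $\kappa=\cos^2(2\phi)/\sin^2\phi$, where $\phi=\pi/(4N+2)$. On such a path, the LMI of [1] fails from 11 followers onward. With the same data, protocol (18) is certified for 43 followers.

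## VI. Conclusion

For full-rank data with a quadratic noise bound, one LMI of single-agent size decides small-gain informativity for consensus on $\mathbb G_\nu$, among all deterministic protocols with relative measurements and one-hop communication. On undirected graphs of bounded eigenratio, it does so up to a factor 3 in the uncertainty. For stabilizable agents with spectral radius one and small uncertainty, independent local designs attain the optimal order of the eigenratio.

The necessity results concern classes of graphs, and a particular graph may tolerate more noise. Open problems include the exact condition on $\mathbb U_\kappa$, the exact condition for an intersection of several consistency sets, and the extension to input-output data.
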